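# Irreducible Patterns and Probabilistic Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm which learns probabilistic decision lists under every input distribution, whatever the order of their probabilities. It runs in polynomial time if the probabilities have been randomly perturbed by an inverse-polynomial amount, and in $4^s$ times polynomial time on every list of $s$ rules. In particular, all lists of logarithmic length are efficiently learnable, and we show that for statistical query algorithms this length is the exact limit.

## 1 Introduction

Let $Z_1,\ldots,Z_s$ be an unknown sequence drawn from a known family of $n$ sets, and let $r_1,\ldots,r_s$ be unknown probabilities. A point $x$ receives the label 1 with probability $r_i$, where $Z_i$ is the first set which contains $x$. This is a *probabilistic decision list*, the model behind rule lists which report a risk for each case. We wish to learn the probability assigned to $x$ from labeled examples, with no assumption on the distribution of $x$.

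When every $r_i$ is 0 or 1, Rivest's greedy algorithm does this in polynomial time [18]. Kearns and Schapire [15] extended it to lists whose probabilities converge monotonically in distance to a known value $\omega$. This left open both the case of unknown $\omega$ and the case of probabilities in arbitrary order. Yamanishi's learner [20] allows any order but is not efficient, and that of Aiello and Mihail [1] requires uniformly distributed attributes. Polynomial regression [12] takes time $n^{O(\sqrt s\log(s/\varepsilon))}$ to reach error $\varepsilon$, and the agnostic learner for conjunctions in [8] takes time $2^{\tilde O(n^{1/3}\log(1/\varepsilon))}$. Neither bound is polynomial for any unbounded $s$.

Our approach comes from the work of Garrabrant et al. on logical uncertainty [10]. They call a set of sentences an *irreducible pattern* if no simple rule can select a subset with a different frequency of truth. Their algorithm tests each candidate pattern on its intersections with rival patterns, and chooses a probability by a minimax rule. The test works because the true pattern is among the rivals. The first rule of a probabilistic decision list is an irreducible pattern in just this sense. We can therefore search for rules by their irreducibility, where earlier algorithms search for an extreme frequency.

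This gives a single algorithm with the following guarantees, under every distribution.

1. It takes polynomial time on lists of any length whose probabilities have been slightly perturbed at random.
2. It takes polynomial time on converging lists, without being told $\omega$.
3. It takes time $4^s\,\mathrm{poly}(n,1/\varepsilon)$ on every list of $s$ rules. With more tests, it takes time $n^{O(s^{1/3}\log s)}\,\mathrm{poly}(1/\varepsilon)$.

We then show that the range $s=O(\log n)$, in which the third guarantee is polynomial, cannot be enlarged by any statistical query algorithm.

A neighboring problem is learning with Massart noise, where the noise rate varies freely from point to point. There one can efficiently match the largest noise rate [7], but reaching the Bayes error is hard for statistical queries [5]. In our problem the noise rate is constant on each rule, and the goal is to recover the probabilities themselves.

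## 2 Probabilistic Decision Lists

Throughout the paper, $\mathcal G$ is a *basis* of $n\ge2$ subsets of a domain $\Omega$. We assume that $\Omega\in\mathcal G$ and that membership in a basis set can be checked in unit time.

**Definition 2.1.** A probabilistic decision list is a sequence $(Z_1,r_1),\ldots,(Z_s,r_s)$, where the $Z_i\in\mathcal G$ are distinct, $Z_s=\Omega$, and $r_i\in[0,1]$. Its $i$th *cell* is $C_i=Z_i\setminus(Z_1\cup\cdots\cup Z_{i-1})$. It computes the function $f$ equal to $r_i$ on $C_i$.

An example is a pair $(x,b)$, where $x$ is drawn from an unknown distribution $\mu$ and $b\in\{0,1\}$ has conditional mean $f(x)$. An algorithm *learns $f$ to error $\varepsilon$* if it outputs $h:\Omega\to[0,1]$ with $\mathbb E|h(x)-f(x)|\le\varepsilon$.

Rounding such an $h$ gives a classifier within $2\varepsilon$ of the Bayes error. A list is *$\omega$-converging* if $|r_i-\omega|$ is nonincreasing in $i$.

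The cost of our algorithm is governed by one number, which depends only on the sequence of probabilities.

**Definition 2.2.** For $i<s$, let $\Delta_i=\min_{j>i}|r_j-r_i|$. Cut the rules $i+1,\ldots,s$ into consecutive blocks, so that within each block either all $r_j\ge r_i$ or all $r_j\le r_i$. If the block lengths are $s_1,s_2,\ldots$, the cut has cost $\prod_l(1+s_l)$. Let $\Pi_i$ be the least cost of such a cut. The *condition number* of the list is
$$\Lambda=\max_{i<s}\ \min\left(1/\Delta_i,\ \Pi_i\right),$$
with $\Lambda=1$ if $s=1$.

Thus a rule is harmless if later probabilities stay away from its own, and it is also harmless if they rarely cross its own. Blocks of length one show that $1\le\Lambda\le2^s$. A small amount of randomness makes $\Lambda$ polynomial.

**Proposition 2.3.** *Suppose that the $r_i$ are independent, and that each has a density bounded by $1/\sigma$. Then $\Lambda\le s^2/(\sigma\delta)$ with probability at least $1-\delta$.*

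*Proof.* Let $\Delta=\sigma\delta/s^2$. Each of the fewer than $s^2/2$ pairs has $|r_i-r_j|<\Delta$ with probability at most $2\Delta/\sigma$. Therefore, with probability at least $1-\delta$, every $\Delta_i$ is at least $\Delta$. ∎

We call such probabilities *$\sigma$-perturbed*. For example, an adversary may choose an interval of length $\sigma$ for each rule, from which $r_i$ is drawn uniformly. Unlike in the smoothed analysis of [13], the distribution $\mu$ remains arbitrary. Both $\mu$ and the sets $Z_i$ may be chosen after the probabilities are drawn.

## 3 Irreducible Patterns

A *region* is an intersection of basis sets and complements of basis sets. There are at most $3^n$ nonempty regions. For a region $A$ and $P\in[0,1]$, let
$$e(A,P)=\mathbb E[(b-P)1_A(x)]=\mathbb E[(f(x)-P)1_A(x)].$$

Suppose that $e(A\cap Y,P)=0$ for every $Y\in\mathcal G$. Then $f=P$ almost everywhere on $A$. Otherwise, take the first $j$ for which $(r_j-P)\mu(A\cap C_j)\ne0$. This number equals $e(A\cap Z_j,P)$, since earlier cells contribute nothing and later cells miss $Z_j$.

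This argument is fragile under estimation error, because small contributions from earlier cells can conceal a larger one from a later cell. To control this, we first discard the basis sets which barely meet $A$. Sets of negligible mass are also discarded in [15].

Given $N$ examples, let $\hat\mu(A)$ and $\hat e(A,P)$ be the empirical versions of $\mu(A)$ and $e(A,P)$. We say that the estimates are *$\tau$-accurate* if both are within $\tau$ of their true values, for all regions $A$ and all $P\in[0,1]$. It suffices that the empirical means of $1_A$ and $b1_A$ be within $\tau/2$ of their expectations. By Hoeffding's inequality, this holds with probability at least $1-\delta$ when
$$N\ge2\tau^{-2}\ln(4\cdot3^n/\delta).\tag{1}$$

**Definition 3.1.** Fix $\theta\in(0,1)$. The *core* $A^\circ$ of a region $A$ is computed as follows. Begin with $A'=A$. While some basis set $Y$ has not yet been deleted and has $\hat\mu(A'\cap Y)\le2\theta$, delete the first such $Y$, replacing $A'$ by $A'\setminus Y$. The core is the final $A'$.

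There are at most $n$ deletions. Hence, if the estimates are $\theta$-accurate,
$$\mu(A\setminus A^\circ)\le3n\theta,\qquad\text{and}\qquad\mu(A^\circ\cap Y)\ge\theta\ \text{ for every }Y\in\mathcal G\text{ which meets }A^\circ.\tag{2}$$

**Definition 3.2.** Fix a depth $d\ge0$. The set $\mathcal T_d(A)$ of *tests* for $A$ consists of the regions
$$(A^\circ\cap Y)\setminus(V_1\cup\cdots\cup V_k)\qquad\text{and}\qquad(A^\circ\setminus V)^\circ\cap Y,$$
where $0\le k\le d$ and $Y,V,V_1,\ldots,V_k\in\mathcal G$. We call $A$ a *$\gamma$-irreducible pattern with probability $P$* if $|e(T,P)|\le\gamma$ for every $T\in\mathcal T_d(A)$.

The tests of the first kind, with $k=0$, are the intersections with rivals used in [10]. A test of the second kind removes one rival and recomputes the core, which exposes a rule lying beneath it. All of our polynomial bounds use $d=0$.

## 4 A Learning Algorithm

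Algorithm 1 builds a list from the top, as in [18]. In each round it appends the rule whose worst test is least damaging. Let $J_N=\{0,1/N,\ldots,1\}$.

**Algorithm 1.** The input is $\varepsilon\in(0,1)$, a depth $d$, and $N$ examples.

1. Set $\theta=\varepsilon/(12n^2)$ and $U=\Omega$. Let $h$ be the empty list.
2. Among the basis sets $X$ not yet in $h$, and the numbers $P\in J_N$, choose
$$(X,P)\in\operatorname*{arg\,min}_{X,\,P}\ \max_{T\in\mathcal T_d(U\cap X)}|\hat e(T,P)|.$$
3. Append $(X,P)$ to $h$, and replace $U$ by $U\setminus X$.
4. If $X=\Omega$, return $h$. Otherwise go to line 2.

The output is itself a probabilistic decision list over $\mathcal G$. Its cells are the regions $U\cap X$ chosen on line 2.

**Proposition 4.1.** *Algorithm 1 uses $O(n^{d+5}N)$ arithmetic operations.*

*Proof.* There are at most $n$ rounds, each with at most $n$ candidates $X$. For each candidate we compute $n+1$ cores, at a cost of $O(n^2N)$ each. There are $O(n^{d+2})$ tests, and each can be evaluated at every $P\in J_N$ at a total cost of $O(nN)$. ∎

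## 5 Learning Lists in Arbitrary Order

We show first that the algorithm only ever chooses irreducible patterns, and then that $f$ is nearly constant on every irreducible pattern.

**Lemma 5.1.** *Suppose that the estimates are $\tau$-accurate and $N\ge1/\tau$. Then, for each pair $(X,P)$ chosen on line 2, the region $U\cap X$ is a $3\tau$-irreducible pattern with probability $P$.*

*Proof.* Let $Z_i$ be the first set of the target list which is not yet in $h$. It exists because $\Omega$ is not yet in $h$. All earlier target sets have been removed from $U$, so $U\cap Z_i\subseteq C_i$.

Choose $P'\in J_N$ within $\tau$ of $r_i$. Every test $T$ for $U\cap Z_i$ lies in $C_i$, so $|e(T,P')|\le\tau$ and $|\hat e(T,P')|\le2\tau$. The minimum on line 2 is therefore at most $2\tau$. Hence every test $T$ for the chosen pair has $|e(T,P)|\le3\tau$. ∎

This lemma holds whatever was chosen in earlier rounds, so errors do not compound from one round to the next.

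**Lemma 5.2.** *Suppose that the estimates are $\theta$-accurate, and that $A$ is a $\gamma$-irreducible pattern with probability $P$. Then*
$$\mathbb E\big[|f-P|1_A\big]\le6n\theta+2\Lambda\gamma/\theta.$$

*Proof.* We may assume that $2\Lambda\gamma<\theta$, since the left side is at most 1. By (2), we may also assume that $A^\circ$ is nonempty.

Let $Z_i$ be the first target set which meets $A^\circ$. The test $A^\circ\cap Z_i$ lies in $C_i$, and by (2) it has mass at least $\theta$. Therefore
$$|r_i-P|\le\gamma/\theta.\tag{3}$$
If $i=s$, then $A^\circ\subseteq C_s$ and we are done. Otherwise $1/\Delta_i\le\Lambda$ or $\Pi_i\le\Lambda$.

Suppose that $1/\Delta_i\le\Lambda$, and let $A'=(A^\circ\setminus Z_i)^\circ$. If $A'$ were nonempty, the first target set $Z_j$ to meet it would have $j>i$. The test $A'\cap Z_j$ would lie in $C_j$ and have mass at least $\theta$, giving $|r_j-P|\le\gamma/\theta$. Together with (3), this gives
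$$|r_j-r_i|\le2\gamma/\theta<1/\Lambda\le\Delta_i,$$
which is impossible. So $A'$ is empty, and (2) gives $\mu(A^\circ\setminus Z_i)\le3n\theta$. Thus $f=r_i$ on $A$ outside a set of mass at most $6n\theta$, and the claim follows from (3).

Suppose instead that $\Pi_i\le\Lambda$, and fix a cut of cost $\Pi_i$. Let $\xi=2\gamma/\theta$. By (3), we have $|e(A^\circ\cap Z_j,r_i)|\le\xi$ for every $j$. Write
$$a_j=|r_j-r_i|\,\mu(A^\circ\cap C_j),$$
and let $E_l$ be the sum of the $a_j$ over the first $l$ blocks. For $j$ in block $l$,
$$e(A^\circ\cap Z_j,r_i)=\sum_{i<k\le j}(r_k-r_i)\,\mu(A^\circ\cap Z_j\cap C_k).$$
The terms from earlier blocks have total absolute value at most $E_{l-1}$. The terms from block $l$ all have the same sign, and one of them has absolute value $a_j$. Hence $a_j\le\xi+E_{l-1}$. Summing over the block,
$$E_l+\xi\le(1+s_l)(E_{l-1}+\xi).$$
Since $E_0=0$, we obtain $\mathbb E[|f-r_i|1_{A^\circ}]\le(\Pi_i-1)\xi$. By (2) and (3), $\mathbb E[|f-P|1_A]\le3n\theta+\Pi_i\xi$. ∎

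**Theorem 5.3.** *Let $f$ be a probabilistic decision list with condition number at most $\Lambda$, and let $\mu$ be any distribution. Given*
$$N=O\!\left(\Lambda^2n^6\varepsilon^{-4}\big(n+\log(1/\delta)\big)\right)$$
*examples, Algorithm 1, at any depth, learns $f$ to error $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\tau=\varepsilon\theta/(12n\Lambda)=\varepsilon^2/(144n^3\Lambda)$, and take $N$ satisfying (1). Then $\tau\le\theta$ and $N\ge1/\tau$. With probability at least $1-\delta$, the estimates are $\tau$-accurate.

In that event, Lemma 5.1 lets us apply Lemma 5.2 with $\gamma=3\tau$ to each of the at most $n$ cells of $h$. Therefore
$$\mathbb E|f-h|\le n\left(6n\theta+6\Lambda\tau/\theta\right)=\varepsilon.\qquad∎$$

**Corollary 5.4.** *Under every distribution, Algorithm 1 with $d=0$ learns the following to error $\varepsilon$ with probability at least $1-\delta$.*

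1. *Lists with $\sigma$-perturbed probabilities, in time $\mathrm{poly}(n,1/\varepsilon,1/\sigma,1/\delta)$. Here the probability includes the perturbation.*
2. *Lists which are $\omega$-converging for an unknown $\omega$, in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*
3. *All lists of at most $s$ rules, in time $4^s\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* By Theorem 5.3 and Proposition 4.1, it suffices to bound $\Lambda$. For the first claim, use Proposition 2.3, allowing failure probability $\delta/2$ both there and in the theorem. For the second, if $r_i\ge\omega$, then each later $r_j$ is at most $\omega+|r_i-\omega|=r_i$. The case $r_i\le\omega$ is symmetric. So one block suffices, and $\Lambda\le s\le n$. For the third, use $\Lambda\le2^s$. ∎

For long lists with arbitrary probabilities, deeper tests do better. The polynomial in the next proof is adapted from the one which Klivans and Servedio [16] use for Boolean lists.

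**Theorem 5.5.** *For $s\ge2$ and a suitable depth, Algorithm 1 learns every list of at most $s$ rules to error $\varepsilon$, with probability at least $1-\delta$, in time $n^{O(s^{1/3}\log s)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

*Proof.* Let $k=\lceil s^{2/3}\rceil$ and $d=\lceil\sqrt k\log_2(4k)\rceil$. We show that Lemma 5.2 holds at depth $d$ with $\Lambda$ replaced by
$$\Lambda'=(2k+1)^{d+\lceil s/k\rceil}.$$
Since we may assume $s\le n$, the result then follows from Proposition 4.1 and the proof of Theorem 5.3.

Let $T_d$ be the Chebyshev polynomial of degree $d$, and let
$$p(t)=T_d\!\left(\frac{k-t}{k-1}\right)\Big/\,T_d\!\left(\frac{k}{k-1}\right).$$
The denominator is at least $\frac12(1+1/\sqrt k)^d\ge2k$. So $p(0)=1$, and $|p|\le1/(2k)$ on $[1,k]$.

Let $A$ be $\gamma$-irreducible with probability $P$. Cut the target list into at most $\lceil s/k\rceil$ consecutive blocks of at most $k$ rules. Let $M_j(x)$ count the sets which contain $x$ and precede $Z_j$ within its block, and put
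$$q_j=1_{A^\circ\cap Z_j}\,p(M_j).$$
Now $p(M_j)$ is a multilinear polynomial of degree at most $d$ in the indicators of the complements of those sets. It has at most $k^d$ monomials. It is bounded by 1 on the Boolean cube, so by inclusion–exclusion each coefficient has absolute value at most $2^d$. Thus $q_j$ is a combination of indicators of tests, and
$$|\mathbb E[(f-P)q_j]|\le\xi:=(2k)^d\gamma.$$

Let $H_l=\sum_j\pm q_j$, summed over block $l$, where $q_j$ takes the sign of $r_j-P$. We have $|H_l|\le k$ everywhere, and $H_l=0$ on the cells of later blocks. For $j$ in block $l$, consider a point of $A^\circ\cap C_j$. There $q_j=1$, the earlier terms of $H_l$ vanish, and each later term has absolute value at most $1/(2k)$. Hence $(f-P)H_l\ge|f-P|/2$ at that point.

Let $E_l$ be the contribution of the cells in the first $l$ blocks to $\mathbb E[|f-P|1_{A^\circ}]$. Then
$$\tfrac12(E_l-E_{l-1})-kE_{l-1}\le\mathbb E[(f-P)H_l]\le k\xi.$$
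So $E_l+\xi\le(2k+1)(E_{l-1}+\xi)$. With (2), this gives $\mathbb E[|f-P|1_A]\le3n\theta+\Lambda'\gamma$, as required. ∎

## 6 The Logarithmic Threshold

A *statistical query* algorithm [14] sees no examples. It submits functions $\phi(x,b)$ with values in $[-1,1]$, and receives their expectations up to a stated tolerance. Algorithm 1 can be run in this way, using the queries $1_A$ and $b1_A$ with tolerance $\tau/2$, and a grid of spacing at most $\tau$. For $s=O(\log n)$, both the number of queries and the inverse tolerance are polynomial in $n/\varepsilon$.

To show that this is tight, we build short lists which are not constant but look irreducible to every test on $K$ variables. Fix an integer $K\ge1$. In this section, implied constants may depend on $K$, and $m$ is a large power of 4. Let $\Sigma=\{0,\ldots,m-1\}$.

The first lemma builds a chain of $m$ cancellations on a constant number of coordinates. The chain is a dual form of Beigel's argument [2], as in [19]. The reuse of a few variables is in the spirit of [17].

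**Lemma 6.1.** *There are a constant $B$, a function $r:\Sigma\to[-1,1]$ with $r(0)=1$, and nonnegative integer weights $w(y)\le m^{O(1)}$ on $\Sigma^B$ with the following properties. The weights are computable in time $(\log m)^{O(1)}$, and $w(0,\ldots,0)>0$. For every $\varphi:\Sigma^B\to[-1,1]$ which depends on at most $K$ coordinates,*
$$\Big|\sum_yw(y)\,r(\max y)\,\varphi(y)\Big|\le m^{O(1)}2^{-m/2}.$$

*Proof.* Let $H=2^K+1$ and $B=KH$. For signed measures on $\Sigma^B$, write $\rho\equiv\rho'$ if their marginals on every $K$ coordinates agree. Write $\|\rho\|$ for the total mass of a nonnegative measure.

Let $O_t^j$ overwrite a uniformly random set of $j$ coordinates with the symbol $t$. If $\varphi$ depends on at most $K$ coordinates, its integral against $O_t^j\rho$ is a polynomial in $j$ of degree at most $K$. Interpolating at $j=0$ from the nodes $1,H,2H,\ldots,KH$ gives
$$\rho\equiv\lambda_0O_t^1\rho+\sum_{i=1}^K\frac{(-1)^i\binom Ki}{iH-1}\,O_t^{iH}\rho,\qquad\lambda_0=\prod_{i=1}^K\frac{iH}{iH-1}.$$
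Write the right side as $\alpha_t\rho-\beta_t\rho$, separating the positive and negative coefficients. The negative coefficients have total size at most $2^{K-1}/(H-1)=1/2$. So for nonnegative $\rho$,
$$\alpha_t\rho\equiv\rho+\beta_t\rho\qquad\text{and}\qquad\|\beta_t\rho\|\le\|\rho\|/2.\tag{4}$$

Let $\ell=2B\log_2m$, so that $2^{\ell/2}=m^B$. For $t\in\Sigma$, define
$$u_t(y)=\begin{cases}2^{-t/2}\,1[\max y=t]&\text{if }\ell\text{ divides }t,\\ (\beta_tu_{t-1})(y)&\text{otherwise.}\end{cases}$$
Each $u_t$ is nonnegative and supported on $\{\max y=t\}$. By (4), $\|u_t\|\le m^B2^{-t/2}$. If $t$ is a positive multiple of $\ell$, then
$$\|\beta_tu_{t-1}\|\le2^{-\ell}\,m^B\,2^{-(t-\ell)/2}=2^{-t/2}.$$
Hence $u_t\ge\beta_tu_{t-1}$ pointwise, for every $t\ge1$.

Let $\nu_0=u_0$, and for $t\ge1$ let
$$\nu_t=\alpha_tu_{t-1}+(u_t-\beta_tu_{t-1}).$$
Then $\nu_t$ is nonnegative and supported on $\{\max y=t\}$. By (4), $\nu_t\equiv u_{t-1}+u_t$. The alternating sum therefore telescopes:
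$$\sum_{t\in\Sigma}(-1)^t\nu_t\equiv(-1)^{m-1}u_{m-1}.\tag{5}$$

The operators $\alpha_t$ and $\beta_t$ are rational combinations of deterministic overwrites. Let $D$ be a common denominator of the coefficients, which depends only on $K$. With $\bar t=\ell\lfloor t/\ell\rfloor$, set
$$r(t)=(-1)^t2^{-\bar t/2},\qquad w(y)=D^\ell\,2^{\bar t/2}\,\nu_t(y)\quad\text{where }t=\max y.$$
Then $w(y)r(\max y)$ is $D^\ell$ times the left side of (5). Since $D^\ell=m^{O(1)}$, the inequality in the lemma follows. Also $w(0,\ldots,0)=D^\ell$. Since $\|\nu_t\|\le3m^B2^{-t/2}$, we have $w\le3D^\ell m^B$.

It remains to check that $w$ is integral and quickly computable. Given $t\ge1$, let $t_0$ be the largest multiple of $\ell$ strictly below $t$. The measure $\nu_t$ is obtained from $u_{t_0}$ by at most $\ell$ applications of the operators, together with the term $u_t$ when $\ell$ divides $t$. So $w$ is integral.

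The values of $u_{t_0},\ldots,u_{t-1}$ and $\nu_t$ do not change when a symbol below $t_0$ is replaced by another such symbol. We may therefore merge these symbols into one, which counts with multiplicity $t_0$ in sums. Each measure becomes a table of at most $(\ell+2)^B$ entries. After scaling by $2^{t_0/2}$, the entries are rationals of $O(\log m)$ bits. Computing the tables in turn takes time $(\log m)^{O(1)}$. ∎

A list cannot assign the weights $w$ directly, because it must be constant on each cell. We impose them through extra rules which check a computation, and we hide that computation from small tests. For this we use the following result of Ishai, Sahai, and Wagner [11].

*For every Boolean circuit of size $S$, there is a circuit of size $O(K^2S)$, made of random bits and gates of fan-in at most two, with the following property. Suppose that each input bit is supplied as $2K+1$ shares, chosen uniformly subject to their XOR being that bit. Then each output bit of the original circuit is the XOR of $2K+1$ designated wires, and the joint distribution of any $K$ wires does not depend on the input.*

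For $F:\{0,1\}^W\to\mathbb R$, write $\hat F(I)=\mathbb E[F(z)\chi_I(z)]$, where $z$ is uniform and $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$.

**Lemma 6.2.** *For large $m$, there are $W\le m^{3/5}$ and $F:\{0,1\}^W\to[-1,1]$ such that:*

1. *$F$ is computed by a list of $O(m)$ rules, each a conjunction of at most four literals;*
2. *$F(z)=1$ for some $z$;*
3. *$|\hat F(I)|\le2^{-m/3}$ whenever $|I|\le K$.*

*Proof.* Take $B$, $r$, and $w$ from Lemma 6.1, and choose $v=O(\log m)$ with $2^v\ge\max w$. Consider a circuit whose inputs are $y\in\Sigma^B$ and an integer $0\le u<2^v$, written in binary. One output is the *acceptance bit* $1[u<w(y)]$. The others describe $y$. Write each coordinate as two digits in base $\sqrt m$, and include an indicator for each possible value of each digit. This circuit has size $O(\sqrt m\log m)$. Apply the result of [11] to it, and call the outcome the private circuit.

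To each group of output shares $g_{0,1},\ldots,g_{0,2K+1}$, attach the following decoder. It has rows $i=1,\ldots,K+1$, given by
$$g_{i,l}=g_{i-1,l}\oplus c_{i,l-1}\oplus c_{i,l}.$$
The *masks* $c_{i,1},\ldots,c_{i,2K}$ are fresh random bits, and $c_{i,0}=c_{i,2K+1}=0$. Every row has the same parity. A chain of XOR gates on the last row produces the output bit.

Let $z\in\{0,1\}^W$ have one variable for each input share, random bit, and gate. Then $W=O(\sqrt m\log m)\le m^{3/5}$. Call $z$ *consistent* if every gate has the value dictated by its inputs. The list for $F$ has three parts.

* For each gate, and each assignment to it and its inputs which violates it, a rule with value 0. Then one more rule with value 0, which applies when the acceptance bit is 0.
* For $t=m-1,\ldots,1$ in this order, and each coordinate $j$, a rule with value $r(t)$ which applies when $y_j=t$. This is a conjunction of two decoded digit indicators.
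* A default rule with value $r(0)=1$.

Gates have fan-in at most three, so the first claim holds. We have $F(z)=r(\max y)$ when $z$ is consistent and accepting, and $F(z)=0$ otherwise. Taking $y=0$ and $u=0$ proves the second claim.

For the third, fix $I$ with $|I|\le K$, and let $z$ be uniform among consistent assignments. Then $(y,u)$ is uniform, and $z$ is a random run of the circuit on $(y,u)$. In each decoder which contains a variable of $I$, select a row none of whose masks is in $I$. This is possible because there are $K+1$ rows.

Condition on all wires of the private circuit and on all masks outside the selected rows. The selected rows are then independent, and each is uniform subject to its parity being the output of its decoder. Moreover, each variable of $I$ is a function of the selected rows, the unselected masks, and at most one wire of the private circuit. Indeed, a variable before a selected row depends on only one share, and a variable after it is determined by that row and the later masks.

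At most $K$ wires of the private circuit are involved, and their distribution does not depend on $(y,u)$. So the distribution of $z_I$ given $(y,u)$ depends only on the outputs of at most $K$ decoders. Each of these outputs is the acceptance bit or a function of one coordinate of $y$. On accepting inputs, therefore,
$$\mathbb E[\chi_I(z)\mid y,u]=\varphi(y)$$
for some $\varphi:\Sigma^B\to[-1,1]$ which depends on at most $K$ coordinates. Let $\pi\le1$ be the fraction of assignments which are consistent. Then
$$\hat F(I)=\pi\,m^{-B}2^{-v}\sum_yw(y)\,r(\max y)\,\varphi(y).$$
By Lemma 6.1, this is at most $2^{-m/3}$ in absolute value for large $m$. ∎

The passage from small Fourier coefficients to a query bound is standard; compare [6].

**Theorem 6.3.** *For every positive integer $a$ there is a constant $C$ with the following property. For all large $n$, there are a basis of at most $n$ sets, a distribution, and an $\varepsilon=n^{-o(1)}$ such that no algorithm making $(n/\varepsilon)^a$ statistical queries of tolerance $(\varepsilon/n)^a$ learns every list of at most $C\log n$ rules to error $\varepsilon$ with probability $2/3$.*

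*Proof.* Let $q$ be the largest integer with $(2q+1)^4\le n$. Let $\mu$ be uniform on $\{0,1\}^q$, and let the basis consist of the conjunctions of at most four literals. Set $K=26a$, and let $m$ be the least power of 4 which is at least $2K\log_2q$.

Take $F$ from Lemma 6.2, and set $\varepsilon=2^{-W}/4$. Since $m=O(\log q)$, we have $2^W=q^{o(1)}$. So $Q=(n/\varepsilon)^a$ is at most $q^{6a}$ for large $q$.

For an injection $\iota:\{1,\ldots,W\}\to\{1,\ldots,q\}$, let $F_\iota(x)=F(x_{\iota(1)},\ldots,x_{\iota(W)})$. Then $f_\iota=(1+F_\iota)/2$ is a probabilistic decision list with $O(\log n)$ rules. Choose $\iota$ uniformly, and fix any $g:\{0,1\}^q\to[-1,1]$. Parseval's identity gives $\mathbb E_\iota\,\hat g(\iota I)^2\le1/\binom q{|I|}$. Using this when $|I|>K$, and Lemma 6.2 when $|I|\le K$, we obtain
$$\mathbb E_\iota\big|\mathbb E_x[F_\iota g]\big|\le\sum_I|\hat F(I)|\;\mathbb E_\iota|\hat g(\iota I)|\le2^W\max\left(2^{-m/3},\tbinom q{K+1}^{-1/2}\right)\le q^{-13a+o(1)}.\tag{6}$$

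Fix the random choices of a learner, and answer its queries as though the target were the constant $1/2$. This determines at most $Q$ queries and a hypothesis $h$. Under $f_\iota$, the expectation of a query $\phi$ differs from our answer by $\mathbb E_x[F_\iota g]$, where $g(x)=(\phi(x,1)-\phi(x,0))/2$.

Apply (6) and Markov's inequality to these functions $g$, and also to $g=2h-1$. All of the correlations are at most $1/Q$ in absolute value, except with probability at most
$$(Q+1)\,Q\,q^{-13a+o(1)}=o(1).$$
When they are, our answers are valid for $f_\iota$. Moreover, $h$ has error greater than $\varepsilon$, since otherwise
$$\mathbb E_x[F_\iota(2h-1)]\ge\mathbb E_x[F_\iota^2]-2\varepsilon\ge2^{-W}-2\varepsilon=2\varepsilon>1/Q.$$

Averaging over the learner's random choices, there is an $\iota$ for which it fails with probability $1-o(1)$, against an oracle which gives our answer whenever that answer is valid. ∎

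Thus lists of $s(n)$ rules can be learned with polynomially many statistical queries of inverse-polynomial tolerance if and only if $s(n)=O(\log n)$. It also follows that no statistical query algorithm can replace the factor $4^s$ in Corollary 5.4 by $2^{o(s)}$ while keeping the other factor polynomial.

## 7 Final Remarks

**Definition 7.1.** A *probabilistic decision tree* is a binary tree whose internal nodes test membership in basis sets, and whose leaves hold the probability of the label 1.

Ehrenfeucht and Haussler [9] learn noiseless trees with $s$ leaves in time $n^{O(\log s)}$ under every distribution. For probabilistic trees, quasi-polynomial bounds are known under the uniform distribution [1, 3]. After a perturbation of the leaves, we recover the noiseless bound under every distribution.

**Corollary 7.2.** *Under every distribution, probabilistic decision trees with $s\ge2$ leaves and $\sigma$-perturbed probabilities can be learned in time $n^{O(\log s)}\,\mathrm{poly}(1/\varepsilon,1/\sigma,1/\delta)$. With arbitrary probabilities, they can be learned in time $n^{O(s^{1/3}\log^2s)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

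*Proof.* We use Blum's conversion of trees to lists [4]. Some leaf has depth at most $\log_2s$. Make its path into a rule, delete the leaf, replace its parent by its sibling subtree, and repeat. This gives an equivalent list with at most one rule for each leaf, over the $n^{O(\log s)}$ intersections of at most $\log_2s$ basis sets and complements. Apply Corollary 5.4 and Theorem 5.5 with this basis. ∎

Theorem 6.3 concerns only statistical query algorithms. For long lists with arbitrary probabilities, it also leaves a wide gap below Theorem 5.5.

**Question 7.3.** Can every probabilistic decision list be learned in quasi-polynomial time under every distribution?

The lists of Section 6 use an unbounded number of distinct probabilities. A list with only a few can still have a large condition number, because its probabilities repeat.

**Question 7.4.** Can lists whose probabilities lie in $\{0,\frac12,1\}$ be learned in polynomial time under every distribution?
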